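# Replication without Adaptivity: One-Round Semiquantitative Group Testing and the Counting Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive semiquantitative group testing schemes that pool several copies of a sample extract the full $\ln(m+1)$ nats from a test with $m$ thresholds. We ask how much of this rate survives when all tests are fixed in advance. Tests are noiseless, viral loads are equal, the set of $d=n^{\theta+o(1)}\to\infty$ infected individuals is uniformly random, and the error probability must vanish.

The first part of the paper bounds the one-round rate by the largest entropy of a quantized compound Poisson variable, and attains this bound for small $\theta$. The second part treats equidistant thresholds. For unit spacing, the counting bound is attained when $m\le2$ and $\theta\le m/(2m+1)$, and never when $m\ge3$. For every spacing and every fixed $\theta<1$, the optimal rate is $\ln(m+1)-\frac12\ln\ln\ln m+0.5085\ldots+o(1)$ as $m\to\infty$. The third part treats other thresholds. For $\theta\le1/(1+3\ln(m+1))$, thresholds that at least double lose nothing, and no thresholds lose more than a factor $e$. The constant $e$ is best possible.

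**Index Terms:** Nonadaptive group testing, semiquantitative group testing, compound Poisson laws.

## I. Introduction

A real-time PCR test reports the cycle at which fluorescence becomes detectable, and thereby places the viral load of a pool in one of several intervals. **Semiquantitative group testing (SQGT)** [2] models this readout as an adder followed by a quantizer with $m$ thresholds. Gabrys, Pattabiraman, Rana, Ribeiro, Cheraghchi, Guruswami and Milenkovic [1] showed that about $d\log_{m+1}(n/d)$ such tests identify $d$ infected individuals among $n$. This matches the counting bound to first order.

Their parallel and deep search schemes draw on two resources:

1. **Replication.** Different individuals contribute different numbers of copies of their samples to a pool. The outcome then carries information about who is infected, as well as how many are.
2. **Adaptivity.** The numbers of copies are chosen once the infection counts of the subgroups are known. The pooled load can then range over the whole scale without saturating it.

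Replication consumes sample material, while each adaptive step requires another PCR run. It is therefore natural to ask: *does replication alone achieve the counting bound, and if not, how much is lost?* We answer this question for vanishing error probability and $d=n^{\theta+o(1)}\to\infty$. A scheme has rate $R$ if it uses about $d\ln(n/d)/R$ tests, so adaptive schemes have rate $\ln(m+1)$. The adaptive rate depends only on the number of thresholds. The one-round rate turns out to depend on their positions.

For **equidistant thresholds**, the main model of [1], one round falls short. With unit spacing, the counting bound is out of reach as soon as there are four outcomes. For any spacing and any fixed $\theta<1$, the optimal one-round rate is

$$
\ln(m+1)-\tfrac12\ln\ln\ln m+\tfrac12\ln(2\pi e\kappa)+o(1),\qquad 
\kappa=\max_{u>0}\frac{u^2}{4(e^u-1)}=0.1619\ldots, \tag{1}
$$

where $m\to\infty$ after $n\to\infty$. The loss per test is thus unbounded, although it is a vanishing fraction of the rate. We also determine, up to an additive constant, the rate for unit spacing when the number of copies is limited.

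For **geometric thresholds**, which appear in [1] as an extension, the answer is different. An ideal PCR cycle doubles the load, so equally spaced cycle numbers correspond to doubling thresholds. Whenever the thresholds at least double, one round attains exactly $\ln(m+1)$, for every $m$ and all

$$\theta\le\theta_m:=\frac1{1+3\ln(m+1)}.$$

For **arbitrary thresholds** and $\theta\le\theta_m$, adaptivity saves at most a factor $e$ in the number of tests, and no smaller constant works for all thresholds.

Section II describes the model and earlier work. Section III reduces the problem to an extremal question about compound Poisson laws. Sections IV and V contain the main results, for equidistant and geometric thresholds respectively. Section VI treats arbitrary thresholds, and Section VII lists open problems.

## II. Background

### A. The testing model

Fix integer thresholds $\boldsymbol\tau=(\tau_1,\dots,\tau_m)$ with $0=\tau_0<\tau_1<\dots<\tau_m<\tau_{m+1}=\infty$. Let $B_j=[\tau_j,\tau_{j+1})$, and write $Q(s)=j$ if $s\in B_j$. A test assigns a *weight* $w_i\in\{0,1,2,\dots\}$ to each individual $i$, namely the number of copies pooled. If $\mathcal D$ is the infected set, the outcome is

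$$Q\Big(\sum_{i\in\mathcal D}w_i\Big).$$

The test *saturates* if its outcome is $m$. Weights above $\tau_m$ can be replaced by $\tau_m$, so we assume $w_i\le\tau_m$.

The set $\mathcal D$ is a uniformly random $d$-subset of the $n$ individuals. Throughout, $d=d(n)$ is known, $d\to\infty$, and $\ln d/\ln n\to\theta\in[0,1)$. The *one-round rate* $R_\theta(\boldsymbol\tau)$ is the supremum of all $R$ for which $(1+o(1))\,d\ln(n/d)/R$ nonadaptive tests recover $\mathcal D$ with probability tending to one. Our bounds depend on the sequence $d(n)$ only through $\theta$.

Entropies are measured in nats. We use three standard facts [12], [13]:

- **(E1)** An integer-valued $Y$ has $H(Y)\le\frac12\ln\big(2\pi e(\operatorname{Var}Y+\frac1{12})\big)$.
- **(E2)** A nonnegative integer-valued $Y$ has $H(Y)\le1+\ln(1+\mathbb EY)$.
- **(E3)** $H(\mathrm{Poi}(\lambda))=\frac12\ln(2\pi e\lambda)+o(1)$ as $\lambda\to\infty$.

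### B. Adaptive SQGT

By the counting bound, no scheme has rate above $\ln(m+1)$. The search in [1, Example 5] attains this rate for any thresholds. We include the argument, since it provides our benchmark.

**Claim 1.** *For every $\boldsymbol\tau$, there is an adaptive scheme with vanishing error probability that uses $(1+o(1))\,d\log_{m+1}(n/d)$ tests.*

*Proof.* For $\tau_m=1$ this is Hwang's result [3]. Otherwise, giving weight $\tau_m$ to a group reveals whether it contains an infected individual, and giving weight $\tau_m-1$ reveals whether it contains at least two.

Starting from the whole population, halve every group with at least two infected members. The expected number of such groups at depth $k$ is at most $\min\{2^k,d^22^{-k}\}$. This stage therefore takes $O(d)$ tests in expectation, and $o(d\ln(n/d))$ tests with high probability.

It leaves $d$ disjoint groups, of sizes $s_1,\dots,s_d$, with one infected member each. Split such a group into $m+1$ nearly equal parts with weights $\tau_0,\dots,\tau_m$. The outcome names the infected part. Repeating this takes $\sum_i\lceil\log_{m+1}s_i\rceil\le d\log_{m+1}(n/d)+d$ tests, by concavity. ∎

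### C. Nonadaptive testing with binary outcomes

In classical group testing, one round attains the counting bound for fixed $d$ [4], and independent random entries attain it for $\theta\le1/3$ [5]. The best designs attain it precisely when $\theta\le\ln2/(1+\ln2)$ [6]. Recent work gives sharp results for random designs with one threshold [7], [8], and bounds for a threshold that may vary between tests [9]. In all these models a test returns one bit.

### D. SQGT with few rounds

Emad and Milenkovic [2] introduced SQGT with nonbinary matrices. For fixed $d$, they expressed its capacity as a maximum of the outcome entropy, and computed numerical lower bounds for small alphabets. This is the work closest to ours. Section III extends their formula to growing $d$ by the methods of [4], [5]. Our main contribution is the analysis of the resulting maximization.

Cheraghchi, Gabrys and Milenkovic [10] used replication to obtain a two-round scheme within a factor $O(\log\log m)$ of the counting bound. Their one-round scheme uses a number of tests quadratic in $d$. Like the searches in [1], these schemes have zero error, which is a stronger guarantee than ours.

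Tropical group testing [11] models a pool by its largest load. Section V is guided by the same approximation, but keeps the loads additive.

## III. One-round SQGT and compound Poisson laws

A *profile* is a nonzero vector $\nu=(\nu_1,\dots,\nu_{\tau_m})$ of nonnegative reals, and $|\nu|$ denotes the sum of its entries. The entry $\nu_w$ is the expected number of infected individuals who receive weight $w$ in a test. Let

$$S_\nu=\sum_w wN_w,\qquad N_w\sim\mathrm{Poi}(\nu_w)\ \text{independent}.$$

We say that $S_\nu$ has *jumps* of size $w$ at rate $\nu_w$. Define

$$
H_\nu=H(Q(S_\nu)),\qquad 
J_\nu=\sum_w\nu_w\Pr[Q(S_\nu+w)\ne Q(S_\nu)],\qquad 
C(\boldsymbol\tau)=\max_\nu H_\nu .
$$

The maximum exists because $H_\nu$ is positive and continuous, and tends to zero as $|\nu|\to0$ or $|\nu|\to\infty$. Also $J_\nu>0$: if $\nu_w>0$, every multiple of $w$ has positive probability, and $Q$ is not constant on these multiples.

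**Lemma 2.** *For every $\boldsymbol\tau$ and $\theta$, we have $R_\theta(\boldsymbol\tau)\le C(\boldsymbol\tau)$.*

*Proof.* For each $n$, take a test of largest outcome entropy, and let $n_w$ be the number of individuals of weight $w\ge1$ in it. Consider any subsequence along which each $dn_w/n$ converges to some $\nu_w\in[0,\infty]$.

If some $\nu_w$ is infinite, the number of infected individuals in the pool is hypergeometric, with diverging mean and with variance at most its mean. The test then saturates with probability tending to one, so its entropy tends to zero.

Otherwise, consider the numbers of infected individuals of each weight. Their joint factorial moments are
$$\frac{(d)_k}{(n)_k}\prod_w(n_w)_{k_w}\to\prod_w\nu_w^{k_w},\qquad k=\sum_wk_w .$$
These numbers therefore converge to independent Poisson variables, and the limiting entropy is at most $C(\boldsymbol\tau)$.

Hence every test has entropy at most $C(\boldsymbol\tau)+o(1)$. For $T$ tests with vanishing error, Fano's inequality gives $T(C(\boldsymbol\tau)+o(1))\ge(1-o(1))\ln\binom nd\ge(1-o(1))\,d\ln(n/d)$. ∎

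A *$(\nu,a)$-block* is a random matrix with $T=\lceil ad\ln n\rceil$ rows and $n$ columns. Its entries are independent, equal to $w\ge1$ with probability $\nu_w/d$, and zero otherwise. A $d$-set $\mathcal D'\ne\mathcal D$ is a *rival at distance $\ell$* if $|\mathcal D\setminus\mathcal D'|=\ell$ and both sets give the same outcomes on the block.

**Lemma 3.** *Fix a profile $\nu$ and $a>0$. A $(\nu,a)$-block has the following properties.*

1. *If $aJ_\nu>\theta$, then for some $\delta>0$, with high probability there is no rival at distance at most $\delta d$.*
2. *If $aH_\nu>1-\theta$, then for every $\delta>0$, with high probability there is no rival at distance greater than $\delta d$.*

*Proof.* By symmetry, take $\mathcal D=\{1,\dots,d\}$.

*Part 1.* Call $i\in\mathcal D$ *pivotal* in a test if removing $i$ lowers the outcome. The number of tests in which $i$ is pivotal is binomial with mean $\mu=(aJ_\nu+o(1))\ln n$. For small $\gamma>0$, it is at most $\gamma\ln n$ with probability at most
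$$e^{-\mu}\Big(\frac{e\mu}{\gamma\ln n}\Big)^{\gamma\ln n}=o(1/d).$$
Condition on the columns of $\mathcal D$. We may assume that each member is pivotal in at least $\gamma\ln n$ tests.

If a test has a pivotal individual, the other infected weights sum to less than $\tau_m$. Each test therefore has at most $\tau_m$ pivotal individuals. Since $Q$ is monotone, removing any $\ell$ members of $\mathcal D$ lowers at least $\gamma\ell\ln n/\tau_m$ outcomes.

The $\ell$ new members of a rival must have a nonzero entry in each of these tests. For $\ell\le\delta d$ and small $\delta$, this has probability at most
$$(|\nu|\delta)^{\gamma\ell\ln n/\tau_m}\le n^{-3\ell}.$$
There are at most $n^{2\ell}$ sets at distance $\ell$, so a union bound completes this part.

*Part 2.* Let $X_1,\dots,X_d$ be the infected weights in one test, and let $Y$ be its outcome. Put $h_\ell=H(Y\mid X_{\ell+1},\dots,X_d)$. Then $h_0=0$ and $h_d\to H_\nu$. By independence,
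$$h_\ell-h_{\ell-1}=H(X_\ell)-H(X_\ell\mid Y,X_{\ell+1},\dots,X_d).$$
By symmetry, and because conditioning reduces entropy, these increments are nonincreasing. Hence $h_\ell\ge(\ell/d)h_d$.

Choose $\varepsilon>0$ with $a(H_\nu-\varepsilon)>1-\theta$. For $K\subseteq\mathcal D$ of size $d-\ell$, let $\xi_t(K)$ be $-\ln\Pr[Y=y\mid X_K=x]$, evaluated at the values $x,y$ realized in test $t$. These variables are nonnegative and independent over $t$, and have mean $h_\ell$. Their second moment is at most $m+1$, since $p\ln^2p\le1$ on $(0,1]$. The Chernoff method, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives
$$\Pr\Big[\sum_t\xi_t(K)\le T(h_\ell-\varepsilon\delta)\Big]\le\exp\Big(-\frac{T\varepsilon^2\delta^2}{2(m+1)}\Big).$$

Since $T/d\to\infty$, we can take a union bound over all $2^d$ sets $K$. With high probability, every $K$ with $\ell>\delta d$ satisfies
$$\sum_t\xi_t(K)\ge a(h_d-\varepsilon)\,\ell\ln n .$$

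Given the columns of $\mathcal D$, a $d$-set meeting $\mathcal D$ in $K$ is a rival with probability $\exp(-\sum_t\xi_t(K))$. The number of sets at distance $\ell>\delta d$ is at most $2^d(en/\ell)^\ell\le n^{(1-\theta+o(1))\ell}$. Another union bound completes the proof. ∎

**Theorem 4.** *For all thresholds and all profiles $\nu,\nu'$,*
$$\min\Big\{H_\nu,\frac{1-\theta}{\theta}J_\nu\Big\}\le R_\theta(\boldsymbol\tau)\le C(\boldsymbol\tau), \tag{2}$$
*where $1/0=\infty$, and*
$$\frac1{R_\theta(\boldsymbol\tau)}\le\frac1{H_\nu}+\frac{\theta}{(1-\theta)J_{\nu'}}. \tag{3}$$
*In particular, $R_\theta(\boldsymbol\tau)=C(\boldsymbol\tau)$ for all $\theta$ below a positive constant depending on $\boldsymbol\tau$.*

*Proof.* The upper bound in (2) is Lemma 2. For the lower bound, use one block satisfying both conditions of Lemma 3. For (3), stack a $\nu$-block satisfying the second condition and a $\nu'$-block satisfying the first. In both cases $\mathcal D$ is, with high probability, the only $d$-set consistent with the outcomes. Averaging yields a deterministic matrix with vanishing error. The rates follow from $\ln(n/d)=(1-\theta+o(1))\ln n$. ∎

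## IV. Equidistant thresholds

We now consider the saturation model of [1], in which $\tau_j=(j-1)\tau+1$ for an integer width $\tau\ge1$. Equivalently,
$$Q(s)=\min\{\lceil s/\tau\rceil,m\}.$$
As observed in [1], multiplying all weights by $\tau$ simulates width one. Lower bounds on the rate therefore need only be proved for $\tau=1$.

We first decide when the counting bound is attained. We then prove (1) by matching an upper bound on the variance (Lemma 8) with a construction (Lemma 10). From here on, $L=\ln\ln m$.

### A. Attaining the counting bound

**Theorem 5.** *Let $\tau=1$. If $m\le2$, then $R_\theta(\boldsymbol\tau)=\ln(m+1)$ for all $\theta\le m/(2m+1)$. If $m\ge3$, then $R_\theta(\boldsymbol\tau)\le C(\boldsymbol\tau)<\ln(m+1)$ for all $\theta$.*

*Proof.* The outcome $\min\{S_\nu,m\}$ is uniform if and only if the generating function of $S_\nu$ satisfies
$$\exp\Big(-|\nu|+\sum_w\nu_wz^w\Big)\equiv\frac1{(m+1)(1-z)}\pmod{z^m}.$$
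Taking logarithms, this says that $|\nu|=\ln(m+1)$ and $\nu_w=1/w$ for $w<m$. A solution with $\nu_m\ge0$ exists exactly when
$$1+\frac12+\dots+\frac1{m-1}\le\ln(m+1).$$

This holds for $m=1,2$. It fails for $m=3$, since $3/2>\ln4$, and for all larger $m$, since $1/m>\ln\frac{m+2}{m+1}$. The maximum defining $C(\boldsymbol\tau)$ is attained, so the inequality for $m\ge3$ is strict.

For $m\le2$, adding any positive weight changes an unsaturated outcome. Thus $J_\nu=\frac m{m+1}\ln(m+1)$, and (2) applies. ∎

The rates $1/w$ are familiar from cycle counts of random permutations [14]. They make the unsaturated outcomes equally likely, but for large $m$ they saturate about 44% of the tests.

**Remark 6.** Unlike the counting bound, the one-round rate can depend on the width. For $m=3$ and $\tau=2$, the thresholds are $1,3,5$. Take $\nu_1=\sqrt3-1$, and choose $\nu_3$ so that
$$\nu_1^3/6+\nu_1^4/24+\nu_3(1+\nu_1)=1.$$
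The outcomes $0,1,2$ are then equally likely. Moreover $0<\nu_3<1/\sqrt3$, so $\nu_1+\nu_3<\ln4$. Setting $\nu_5=\ln4-\nu_1-\nu_3$ makes all four outcomes equally likely.

**Example 7.** The loss is small for moderate $m$. The geometric law $\Pr[S=s]=(1-z)z^s$ is compound Poisson, with rates $z^w/w$. After clipping at $m$, its entropy is $h(z)(1-z^m)/(1-z)$, where $h$ is the binary entropy function. For $m=7$ and $z=0.78$, this exceeds $2.84$ bits. For small $\theta$, the threefold saving over binary testing noted in [1] thus remains a $2.84$-fold saving in one round. □

### B. Variance versus saturation

A compound Poisson variable that rarely saturates cannot spread over the whole scale. The next lemma gives the sharp form of this tradeoff. Its proof uses Cramér's exponential tilting.

**Lemma 8.** *Let $U$ be compound Poisson with finitely many jump sizes, all positive reals. If $\Pr[U>1]\le e^{-\Lambda}$, then*
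$$\operatorname{Var}(\min\{U,1\})\le\frac{\kappa+o(1)}{\Lambda}\qquad\text{as }\Lambda\to\infty,$$
*uniformly over all such $U$.*

*Proof.* Put $k=\lceil\sqrt\Lambda\,\rceil$. We first discard the jumps larger than $1/k$. Let $r$ be their total rate, and let $r_0=\min\{r,1\}$. Any $k$ of these jumps force $U>1$, so
$$e^{-\Lambda}\ge\Pr[\mathrm{Poi}(r)\ge k]\ge\Pr[\mathrm{Poi}(r_0)=k]\ge e^{-1}(r_0/k)^k .$$
Hence $r_0\le ke^{-(\Lambda-1)/k}=o(1/\Lambda)$, and $r=r_0$ for large $\Lambda$.

Let $V$ be the sum of the remaining jumps. Write $\nu_x$ for the rate of size $x\le1/k$, and put $\sigma^2=\operatorname{Var}V=\sum_x\nu_xx^2$. The variables $\min\{U,1\}$ and $\min\{V,1\}$ differ by at most one, and they differ with probability at most $r$. Clipping does not increase variance, so
$$\sqrt{\operatorname{Var}(\min\{U,1\})}\le\sigma+\sqrt r. \tag{4}$$

It remains to bound $\sigma$, which we may assume is positive. Let
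$$\psi(t)=\ln\mathbb Ee^{tV}=\sum_x\nu_x(e^{tx}-1),\qquad\eta=2/\sqrt k .$$
The derivative $\psi'$ increases from $0$ to $\infty$ on $\mathbb R$, so there is a $t$ with $\psi'(t)=1+\eta$.

Consider the tilted law with density $e^{tV-\psi(t)}$. Under it, $V$ is compound Poisson with rates $\nu_xe^{tx}$ and mean $1+\eta$. Its variance is $\psi''(t)\le\psi'(t)/k\le2/k$. By Chebyshev's inequality, the event $1<V<1+2\eta$ has tilted probability at least $1/2$.

If $t\le0$, tilting does not increase any rate. Then $\Pr[V>1]\ge1/2$, which is impossible for large $\Lambda$. Thus $t>0$, and undoing the tilt gives
$$e^{-\Lambda}\ge\Pr[V>1]\ge\tfrac12\exp\big(\psi(t)-(1+2\eta)t\big).$$
By the definition of $\kappa$, we have $e^u-1\ge u^2/(4\kappa)$ for all $u\ge0$. Therefore
$$\psi(t)-(1+2\eta)t\ge\frac{\sigma^2t^2}{4\kappa}-(1+2\eta)t\ge-\frac{\kappa(1+2\eta)^2}{\sigma^2}.$$
It follows that $\sigma^2\le\kappa(1+2\eta)^2/(\Lambda-\ln2)$. Together with (4), this proves the lemma. ∎

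### C. A nearly Gaussian profile

The preceding proof is tight when almost all the variance comes from a single jump size. Such a variable takes few values, so we add two families of smaller jumps to fill the gaps. We begin by showing that rare saturation costs little entropy.

**Claim 9.** *Let $S$ be a nonnegative integer variable with $\mathbb ES\le m$ and $\Pr[S\ge m]=o(1/\ln m)$. Then $H(\min\{S,m\})\ge H(S)-o(1)$.*

*Proof.* Put $\varepsilon=\Pr[S\ge m]$. The entropy lost is $\varepsilon H(S\mid S\ge m)$. Since $\mathbb E[S\mid S\ge m]\le m/\varepsilon$, (E2) bounds the loss by $\varepsilon(1+\ln(1+m/\varepsilon))=o(1)$. ∎

**Lemma 10.** *For $\tau=1$, we have $C(\boldsymbol\tau)\ge\ln m+\frac12\ln(2\pi e\kappa/L)-o(1)$.*

*Proof.* Let $u$ attain the maximum defining $\kappa$, and fix $\rho>1$. Set
$$t=\frac{2\rho L}{m},\qquad A=\Big\lfloor\frac ut\Big\rfloor,\qquad A'=\Big\lfloor\frac AL\Big\rfloor,\qquad\lambda=\frac{\rho L}{e^u-1}.$$
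Let $S=AN+V+V'$, where the three terms are independent and defined as follows:

- $N\sim\mathrm{Poi}(\lambda)$.
- $V$ is a sum of $\mathrm{Poi}(\sqrt L)$ independent uniform elements of $\{0,\dots,A-1\}$.
- $V'$ is a sum of $\mathrm{Poi}(2L)$ independent uniform elements of $\{0,\dots,A'-1\}$.

Ignoring jumps of size zero, $S$ has the law of $S_\nu$ for a profile $\nu$. We have
$$\ln\mathbb Ee^{tS}\le(\lambda+\sqrt L)(e^u-1)+2L(e^{u/L}-1)=(\rho+o(1))L .$$
Markov's inequality gives $\Pr[S\ge m]\le e^{-(\rho-o(1))L}=o(1/\ln m)$. Jensen's inequality gives $\mathbb ES\le(\frac12+o(1))m$. Hence Claim 9 applies.

To bound $H(S)$, condition on the numbers of summands in $V$ and $V'$. Adding an independent variable never lowers entropy. If $V$ has a summand, then $AN$ plus this summand has entropy $H(N)+\ln A$. If only $V'$ has a summand, we similarly obtain $H(N)+\ln A'$. If neither has one, the entropy is $H(N)$. Therefore
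$$H(S)\ge H(N)+\ln A-e^{-\sqrt L}\ln(A/A')-e^{-2L}\ln A=H(N)+\ln A-o(1).$$

By (E3), the right side is $\frac12\ln(2\pi e\lambda A^2)-o(1)$. Moreover $\lambda A^2=(1+o(1))\kappa m^2/(\rho L)$. Letting $\rho$ decrease to $1$ completes the proof. ∎

### D. The optimal one-round rate

**Theorem 11.** *Fix $\theta\in[0,1)$. For equidistant thresholds, as $m\to\infty$ and uniformly in the width $\tau$, both $C(\boldsymbol\tau)$ and $R_\theta(\boldsymbol\tau)$ equal*
$$\ln(m+1)-\tfrac12\ln\ln\ln m+\tfrac12\ln(2\pi e\kappa)+o(1).$$

*Proof.* Lemma 10 gives the lower bound on $C(\boldsymbol\tau)$. For the upper bound, take any profile and put
$$Y=Q(S_\nu),\qquad U=\frac{S_\nu}{(m-1)\tau},\qquad\varepsilon=\Pr[Y=m]=\Pr[U>1].$$

If $\varepsilon\ge L/\ln m$, then $H(Y)\le\ln2+(1-\varepsilon)\ln m\le\ln m-L+\ln2$. For large $m$, this is below the claimed value.

Otherwise, apply Lemma 8 with $\Lambda=L-\ln L$. Since $|Y-(m-1)\min\{U,1\}|\le1$, we obtain $\operatorname{Var}Y\le(\kappa+o(1))m^2/L$. The upper bound follows from (E1).

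It remains to compare $R_\theta$ with $C=C(\boldsymbol\tau)$. Let $\nu'$ have rate $m/2$ at weight $\tau$ and rate zero elsewhere. By Markov's inequality,
$$J_{\nu'}=\frac m2\Pr[\mathrm{Poi}(m/2)<m]\ge\frac m4 .$$
Using (2), (3) and $C\le\ln(m+1)$, we conclude that
$$C\ge R_\theta(\boldsymbol\tau)\ge C-\frac{4\theta C^2}{(1-\theta)m}=C-o(1). \tag{5}$$
∎

The expansion converges very slowly. For laboratory values of $m$, explicit bounds such as Example 7 are more informative.

### E. Limited sample material

Sample consumption is a concern raised in [1]. The next result shows that each doubling of the permitted number of copies is worth about half a bit per test, until that number reaches $m/\ln\ln m$.

**Corollary 12.** *Let $\tau=1$, fix $\theta<1$, and allow only weights at most $W$, where $1\le W\le m$. As $m\to\infty$, uniformly in $W$, the optimal one-round rate is*
$$\tfrac12\ln\big(m\cdot\min\{W,m/L\}\big)+O(1).$$

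*Proof.* The proofs of Theorem 4 and (5) apply unchanged to profiles supported on $\{1,\dots,W\}$. It thus suffices to estimate the largest entropy of $Y=\min\{S_\nu,m\}$ over these profiles.

Let $\mu=\mathbb ES_\nu$, so that $\operatorname{Var}S_\nu\le W\mu$. If $\mu\le2m$, then $\operatorname{Var}Y\le2mW$. If $\mu>2m$, Chebyshev's inequality gives $\Pr[S_\nu<m]\le4W/\mu\le2W/m$. Then again $\operatorname{Var}Y\le\mathbb E(m-Y)^2\le2mW$. The upper bound follows from (E1) and Theorem 11.

For the lower bound, put $A=\min\{W,\lfloor m/(12L)\rfloor\}$ and $\lambda=m/(4A)\ge3L$. Let $S=AN+V$, where $N\sim\mathrm{Poi}(\lambda)$ and $V$ is an independent sum of $\mathrm{Poi}(\lambda)$ uniform elements of $\{0,\dots,A-1\}$. Then $\mathbb ES\le m/2$ and
$$\Pr[S\ge m]\le\Pr[\mathrm{Poi}(2\lambda)\ge4\lambda]\le e^{-2\lambda/3}\le e^{-2L}.$$
As in Lemma 10, $H(S)\ge H(N)+(1-e^{-\lambda})\ln A=\frac12\ln(mA)+O(1)$. Claim 9 completes the proof. ∎

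## V. Geometric thresholds

When the intervals widen quickly, the probability that overflows one interval can be absorbed by the next. We first illustrate this for the four-outcome model of [1, Section V-E], with its last interval taken to be unbounded.

**Example 13.** Let $\boldsymbol\tau=(1,2,4)$, and set $\nu_1=1$, $\nu_2=\frac16$ and $\nu_4=\ln4-\frac76>0$. Then $S_\nu$ takes the values $0,1,2,3$ with probabilities $\frac14,\frac14,\frac16,\frac1{12}$, so the outcome is uniform. Also $J_\nu=\frac7{12}+\frac34(\ln4-1)>0.87$. By (2), one round achieves two bits per test for all $\theta\le0.38$. By Theorem 5, this is impossible for $\boldsymbol\tau=(1,2,3)$. □

**Theorem 14.** *Suppose that $\tau_{j+1}\ge2\tau_j$ for all $1\le j<m$, or that $m\le2$. Then $C(\boldsymbol\tau)=\ln(m+1)$, and $R_\theta(\boldsymbol\tau)=\ln(m+1)$ for all $\theta\le\theta_m$.*

*Proof.* We use only the weights $\tau_1,\dots,\tau_m$, and choose their rates $\lambda_1,\dots,\lambda_m$ in order. Let $S_j$ be the sum of the jumps of sizes $\tau_1,\dots,\tau_j$. Put
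$$Z_j=e^{\lambda_1+\dots+\lambda_j},\qquad\mu_j(\cdot)=Z_j\Pr[S_j\in\cdot\,].$$
With this normalization,
$$\mu_{j+1}(\cdot)=\sum_{k\ge0}\frac{\lambda_{j+1}^k}{k!}\,\mu_j(\cdot-k\tau_{j+1}), \tag{6}$$
so $\mu_{j+1}$ and $\mu_j$ agree below $\tau_{j+1}$. For $0\le j\le m-1$, we maintain the invariant
$$\mu_j(B_0)=\dots=\mu_j(B_j)=1,\qquad Z_j\le j+2. \tag{7}$$

*Part 1: The first rate.* The invariant holds for $j=0$, with $Z_0=1$. Suppose $m\ge2$. The mass $\mu_1(B_1)$ is continuous in $\lambda_1$, vanishes at zero, and is at least $\lambda_1$. It therefore equals one for some $\lambda_1\le1$, and then $Z_1\le e<3$. This step needs no assumption on the thresholds.

*Part 2: The inductive step.* Assume (7) for some $1\le j\le m-2$. Write
$$x=\mu_j([\tau_{j+1},\infty))=Z_j-(j+1)\in[0,1],\qquad b=\mu_j(B_{j+1})\le x .$$
The interval $B_{j+1}$ contains $\tau_{j+1}+[0,\tau_{j+1})$. By (6), the mass $\mu_{j+1}(B_{j+1})$ is therefore at least $b+(j+1)\lambda_{j+1}$. It equals $b$ when $\lambda_{j+1}=0$, so it equals one for some
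$$0\le\lambda_{j+1}\le\frac{1-b}{j+1}. \tag{8}$$

To control $Z_{j+1}$, we bound $b$ from below by a stopping argument in the style of Hoffmann-Jørgensen [15]. View $S_j$ as the value at time one of a compound Poisson process. When this process first reaches $\tau_{j+1}$, its value is below $\tau_{j+1}+\tau_j$. To reach $\tau_{j+2}\ge2\tau_{j+1}$, it must then gain at least $\tau_{j+1}-\tau_j\ge\tau_j$. By the strong Markov property,
$$\Pr[S_j\ge\tau_{j+2}]\le\Pr[S_j\ge\tau_{j+1}]\cdot\Pr[S_j\ge\tau_j].$$
In terms of $\mu_j$, this reads $x-b\le x(1+x)/Z_j$, or
$$b\ge\frac{jx}{j+1+x}. \tag{9}$$

If $j=1$, then (8) and (9) give $\lambda_2\le1/(2+x)=1/Z_1$. The function $ye^{1/y}$ increases for $y\ge1$, so $Z_2\le e^{1+1/e}<4$.

If $j\ge2$, then (9) gives $b\ge x/2$. Hence
$$\lambda_{j+1}\le\frac{2-x}{2j+2}\le\frac{2-x}{j+3}=1-\frac{Z_j}{j+3}\le\ln\frac{j+3}{Z_j},$$
and $Z_{j+1}\le j+3$. In both cases (7) is preserved.

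*Part 3: The last rate.* Since $Z_{m-1}\le m+1$, we can choose $\lambda_m\ge0$ with $Z_m=m+1$. The first $m$ intervals have mass one each, so the last does too. The resulting profile $\nu$ has a uniform outcome.

Finally, adding weight $\tau_j$ changes every outcome below $j$. Using $Z_0=1$ and (7), we get
$$(m+1)J_\nu\ge\sum_{j=1}^mj\lambda_j=\sum_{j=0}^{m-1}\ln\frac{Z_m}{Z_j}\ge\ln\frac{2(m+1)^m}{(m+1)!}.$$
The right side equals $\ln2>2/3$ at $m=1$. From $m$ to $m+1$, it grows by $m\ln(1+\frac1{m+1})\ge\ln\frac32>\frac13$. Thus $J_\nu\ge1/3$. For $\theta\le\theta_m$ we have $(1-\theta)/\theta\ge3\ln(m+1)$, and (2) completes the proof. ∎

The thresholds $(1,2,3)$ show that the ratio $2$ cannot be replaced by $3/2$. Real PCR cycles amplify by a factor somewhat below two. The next result shows that any fixed ratio above one gives a vanishing loss.

**Theorem 15.** *Fix $r>1$. If $\tau_{j+1}\ge r\tau_j$ for all $1\le j<m$, then $C(\boldsymbol\tau)\ge\ln(m+1)-O_r(\ln^2m/m)$ as $m\to\infty$.*

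*Proof.* Give weight $\tau_j$ the rate $\lambda_j=\ln\frac{j+1}j\le1/j$. Let $M$ be the largest $j$ for which a jump of size $\tau_j$ occurs, with $M=0$ if there is no jump. Then $\Pr[M\le j]=(j+1)/(m+1)$, so $M$ is uniform.

Condition on $M=j\ge1$, and remove one jump of size $\tau_j$. A Poisson variable $N$ satisfies $\mathbb E[N-1\mid N\ge1]\le\mathbb EN$. The remaining jumps therefore have expected sum at most
$$\sum_{i\le j}\frac{\tau_i}{i}\le\frac{\tau_j}{j}\sum_{k\ge0}(k+1)r^{-k}=O_r(\tau_j/j).$$
The outcome $Y$ differs from $j$ only if this sum is at least $(r-1)\tau_j$. By Markov's inequality, this has probability $O_r(1/j)$.

Hence $\Pr[Y\ne M]=O_r(\ln m/m)$. By Fano's inequality, $H(Y)\ge H(M)-H(M\mid Y)\ge\ln(m+1)-O_r(\ln^2m/m)$. ∎

## VI. A note on arbitrary thresholds

We now determine the largest factor that adaptivity can save for small $\theta$. The extremal example has all its resolution in a narrow window far from zero. Its analysis uses a Poisson version of the $1/e$ anticoncentration bound of Fox, Kwan and Sauermann [16], which we prove directly.

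**Theorem 16.** *For all thresholds and all $\theta\le\theta_m$,*
$$R_\theta(\boldsymbol\tau)\ge e^{-1}\ln(m+1).$$
*For $m\ge2$, the thresholds $\tau_j=m^5+j$ satisfy, for every $\theta$,*
$$R_\theta(\boldsymbol\tau)\le(e^{-1}+1/m)\ln m+\ln3 .$$

*Proof.* For the lower bound, take $\mathrm{Poi}(1)$ jumps, each uniform on $\{\tau_0,\dots,\tau_m\}$. With probability $1/e$ there is exactly one jump, and the outcome is then uniform. Conditioning on the number of jumps gives $H_\nu\ge e^{-1}\ln(m+1)$. Here $|\nu|=m/(m+1)$, and $J_\nu\ge|\nu|\Pr[S_\nu=0]\ge1/(2e)$. Now apply (2).

For the upper bound, let $I=[\tau_1,\tau_m)$. Every profile satisfies
$$H_\nu\le\ln3+\Pr[S_\nu\in I]\ln m .$$
Write $S_\nu=S'+S''$, where $S'$ collects the jumps of size at most $m$. Each part is the value of an increasing random walk after an independent Poisson number of steps. We use the bound
$$\Pr[\mathrm{Poi}(\lambda)=k]\le\frac{k^ke^{-k}}{k!}\le\min\{e^{-1},k^{-1/2}\}\qquad(k\ge1).$$

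The walk for $S'$ visits $I$ at most $m$ times, and only after at least $m^4$ steps. Conditioning on the walk gives $\Pr[S'\in I]\le m\cdot m^{-2}=1/m$.

Now condition on $S'=s\notin I$. The walk for $S''$ has steps larger than $m$. It therefore visits $I-s$ at most once, and not at step zero. Hence $\Pr[S''\in I-s]\le1/e$. Altogether $\Pr[S_\nu\in I]\le1/e+1/m$, and Lemma 2 completes the proof. ∎

In this example the first interval is much wider than the next ones. If the widths never decrease, the loss is at most triple-logarithmic.

**Claim 17.** *If the widths $\tau_{j+1}-\tau_j$ are nondecreasing for $0\le j<m$, then $C(\boldsymbol\tau)\ge\ln(m+1)-\ln\ln\ln m-1-o(1)$ as $m\to\infty$.*

*Proof.* Let $f$ be the law that spreads mass $1/m$ evenly over each of $B_0,\dots,B_{m-1}$. It is nonincreasing, so it is the law of a uniform element of $\{0,\dots,K-1\}$ for some random $K\le\tau_m$. Given $K$, let
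$$\Pr[S=s\mid K]=(1-e^{-L/K})e^{-Ls/K},\qquad s\ge0 .$$
Every mixture of geometric laws on $\{0,1,\dots\}$ is compound Poisson [17]. After truncating the jumps at $\tau_m$, we see that $Q(S)$ is the outcome of a profile.

The event $G=\{S<K\}$ has probability $1-e^{-L}$, and $\Pr[S=s,\,G]\le Lf(s)$. Thus $\Pr[Q(S)=j,\,G]\le L/m$ for every $j$. Since $e^{-L}\ln m=1$,
$$H(Q(S))\ge(1-e^{-L})\ln\frac{m(1-e^{-L})}{L}=\ln m-\ln L-1+o(1).$$
∎

## VII. Conclusions

We separated the contributions of replication and adaptivity to semiquantitative testing, for noiseless tests and vanishing error probability. With equidistant thresholds and any fixed $\theta<1$, giving up adaptivity costs $\frac12\ln\ln\ln m-0.5085\ldots+o(1)$ nats per test. For $\theta\le\theta_m$, it costs nothing with doubling thresholds, and at most a factor $e$ with any thresholds.

Several questions remain open:

- *Efficient decoding.* Our matrices are random, and our decoder searches over all $d$-sets. Can the spatial coupling methods of [6], [8] achieve the same rates in polynomial time?
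- *Denser infections.* We have not optimized $\theta_m$. Some restriction on $\theta$ is necessary in Theorem 14 already for $m=1$ [6]. What is the exact range for doubling thresholds?
- *The critical ratio.* What is the infimum of all $r$ for which $\tau_{j+1}\ge r\tau_j$ always implies $C(\boldsymbol\tau)=\ln(m+1)$? By Theorems 5 and 14, it lies in $[3/2,2]$.
- *Noise and unequal loads.* How do the birth-death errors and heavy hitters of [1] change the comparison between equidistant and geometric thresholds?
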